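\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The Trade-off between Independence and Marginals\\ in Entropic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Caticha showed that two natural requirements on the updating of probabilities lead to different entropies. One says that information about the marginals of independent subsystems should not create correlations. The other says that learning that subsystems are independent should not move their marginals. We ask how nearly one entropy can meet both, for strictly positive distributions of two finite subsystems. The violations are measured by the mutual information created, $\varepsilon$, and by the relative entropy between the old and new marginals, $\eta$. We construct an entropy for which both stay below one nat, whatever the prior and the number of states. No entropy of the usual form $\sum q\,\Phi(p/q)$, with $\Phi$ concave, keeps both bounded at all. We then prove lower bounds for every complete and transitive ranking that is monotone under stochastic maps. They match the construction at both ends: the optimal worst-case $\varepsilon$ is $\log\log(1/\eta)+O(1)$ as $\eta\to0$, and is of exact order $\eta e^{-\eta}$ as $\eta\to\infty$.
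\end{abstract}

\section{Introduction}

In entropic inference a prior $q$ is updated by ranking the distributions $p$ that satisfy some new constraints and selecting the best one. Shore and Johnson \cite{SJ}, Skilling \cite{Skilling} and Csisz\'ar \cite{Csiszar91} showed how the ranking can be determined by prescribing its behavior in a few simple problems.

This paper concerns two such prescriptions, which were set against each other by Caticha \cite{Caticha}. His Axiom 3 says that two subsystems which are independent under the prior should remain so when we learn about each of them separately. His Axiom 3-alt says that if we learn only that two subsystems are independent, their marginals should stay as they were. From axioms of locality and coordinate invariance he obtains entropies of the form
\begin{equation}
S_\Phi[p|q]=\sum_z q(z)\,\Phi\!\left(\frac{p(z)}{q(z)}\right). \label{sumform}
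\end{equation}
Axiom 3 then selects the relative entropy $S[p|q]=-\sum p\log(p/q)$, while Axiom 3-alt selects its dual $\tilde S[p|q]=S[q|p]$. He concludes that no general theory of induction covers both cases.

Much of the related work is about the independence requirement alone. Uffink \cite{Uffink}, Caticha and Giffin \cite{CG}, and Jizba and Korbel \cite{JK19} studied a weaker version, under which the R\'enyi entropies appear. Press\'e, Ghosh, Lee and Dill \cite{Presse} showed that the Tsallis and Burg entropies create correlations which the data do not support. Jizba and Korbel \cite{JK26} recently isolated the absence of such correlations as a separate part of the Shore--Johnson axiom, and computed the mutual information created in an example.

A second line of work takes the ranking itself as the basic object. Gorban, Gorban and Judge \cite{GGJ} studied orderings that are monotone under Markov processes. Among their examples are the mixtures $\beta S+(1-\beta)\tilde S$, which are the obvious candidates for a compromise. Tr\'esor, van de Laar and de Vries \cite{TLV} derived the form (\ref{sumform}) for continuous rankings that obey locality and coarse-graining axioms.

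These results tell us when an axiom holds exactly. They leave open whether the conflict between Caticha's two axioms grows with the size of the system or can be confined to a fixed small error. We know of no earlier answer to this question.

Our first goal (Sections 2 and 3) is to show that the conflict can be confined. We give an explicit entropy that creates less than one nat of mutual information and moves the marginals by less than one nat, for all positive distributions of two finite subsystems. In Section 4 we show how little room is left for improvement. For complete, transitive rankings that are monotone under stochastic maps, the two errors cannot both be held to a fifth of a nat. Moreover, as either error is sent to zero, the other must grow at the rate found in our construction.

Section 5 contains remarks on locality, on the part of Axiom 3 that we do not address, and on systems with many components. In Section 6 we show that the familiar entropies offer no compromise: for every concave $\Phi$, the entropy (\ref{sumform}) violates at least one of the two axioms by an unbounded amount. Section 7 concludes.

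\section{Entropy as a compromise}

All spaces are finite and logarithms are natural. Priors and candidate posteriors are strictly positive. We write $D(p\|q)=-S[p|q]$, $\|v\|=\sum|v(z)|$, and $h(u)=-u\log u-(1-u)\log(1-u)$. A state of a composite system is $z=(x,y)$, and the marginals of $p$ are $p_1(x)$ and $p_2(y)$.

A \emph{ranking} is a complete and transitive relation $\succeq$, read ``is at least as preferable as'', on the pairs $(p|q)$ of distributions on a common finite space. When the prior is understood we write $p'\succeq p$. We assume neither continuity nor a representation by real numbers.

\medskip\noindent\textbf{Axiom M: Monotonicity.} \emph{For every stochastic map $W$, with unreachable outputs deleted, $(Wp|Wq)\succeq(p|q)$.}\medskip

This is how we implement locality and coordinate invariance. Any pair can be drawn as a step density on the unit interval with a uniform prior, so pairs with different priors can be compared. Subdividing or relabeling states only changes the description. Merging a block of states amounts to replacing the conditional distribution in that block by the prior one, which is what locality prefers. Every $W$ is a subdivision followed by a merging. Thus Axiom M says that the ranking respects Blackwell's order \cite{Blackwell}. By Jensen's inequality it holds for (\ref{sumform}) whenever $\Phi$ is concave.

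Next we allow for errors. Fix a prior and a family $\mathcal C$ of allowed posteriors. We say that the ranking \emph{keeps a quantity $V$ within $c$} on $\mathcal C$ if there is a $p^*\in\mathcal C$, called a \emph{benchmark}, such that
\[
V[p]\le c\quad\text{for every }p\in\mathcal C\text{ with }p\succeq p^*.
\]
If $\mathcal C$ has most preferred members, this says exactly that all of them have $V\le c$. The definition merely saves us from assuming that they exist. By taking the better of $p$ and $p^*$ we see that
\begin{equation}
\text{for each }p\in\mathcal C\text{ there is }p'\in\mathcal C\text{ with }p'\succeq p\text{ and }V[p']\le c. \label{improve}
\end{equation}

\medskip\noindent\textbf{Axiom 3($\varepsilon$): Independence within $\varepsilon$.} \emph{Whenever the prior is a product and the constraints fix the two marginals, the ranking keeps the mutual information $I[p]=D(p\|p_1p_2)$ within $\varepsilon$.}

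\medskip\noindent\textbf{Axiom 3-alt($\eta$): Marginals within $\eta$.} \emph{Whenever the only constraint is that $p$ be a product, the ranking keeps the drift $\Delta[p]=D(q_1\|p_1)+D(q_2\|p_2)$ within $\eta$.}\medskip

For $\varepsilon=0$ and $\eta=0$ these are the conditions used in the proofs in Sections 3.4 and 6.2 of \cite{Caticha}. Each error is measured in the units of its own axiom: $I$ is the amount by which $p$ fails to maximize $S$ in the first problem, and $\Delta$ is the amount by which it fails to maximize $\tilde S$ in the second. The tolerances must hold for all priors and for spaces of all sizes.

The idea of the construction is that the two errors are sensitive to different states. The mutual information is an average over the posterior, so states with $p\ll q$ carry little weight in it. The drift is governed by $\tilde S$, an average over the prior, in which states with $p\gg q$ carry little weight. We therefore let $\tilde S$ decide where $p/q$ is below a threshold $K$, and let $S$ decide the rest. For $K,\kappa>0$ define
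\begin{equation}
S_{K,\kappa}[p|q]=-R_K[p|q]+\kappa\,e^{S[p|q]},\qquad
R_K[p|q]=\sum q\,\psi\!\left(\frac{p}{Kq}\right), \label{new}
\end{equation}
where $\psi(u)=u-1-\log u$ for $u\le1$ and $\psi(u)=0$ for $u\ge1$. The function $\psi$ is convex, nonincreasing and continuously differentiable. The exponential makes the second term bounded, so it cannot outweigh a large change in the first.

\begin{theorem}\label{upper}
The ranking by $S_{K,\kappa}$ satisfies Axiom M. It satisfies Axiom 3-alt($\eta$) with
\begin{equation}
\eta=\kappa+\begin{cases}1/K,&K\ge1,\\ 1+\log(1/K),&K\le1,\end{cases} \label{eta}
\end{equation}
and it satisfies Axiom 3($\varepsilon$) with each of the following values:
\begin{align}
\varepsilon&=K/2+\log(1+e^{-1/2})&&\text{for all }K, \label{eps1}\\
\varepsilon&=h(K)&&\text{for }K\le1/3, \label{eps2}\\
\varepsilon&=1+\log(4+\log K)&&\text{for }K\ge1. \label{eps3}
\end{align}
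In particular, for $K=1.03$ and $\kappa=0.01$ both tolerances are below one nat.
\end{theorem}

\section{The proofs}

Here we prove Theorem \ref{upper}. Axiom M holds because both $-R_K$ and $S$ have the form (\ref{sumform}) with $\Phi$ concave. Throughout this section $t=p/q$.

\subsection{The marginals}

We first show that $R_K[p|q]-D(q\|p)$ always lies in a fixed interval of length $\eta-\kappa$. For $K\ge1$ write $\psi(u)=u-1-\log u-\chi(u)$, where $0\le\chi(u)\le u$. Then
\[
R_K[p|q]-D(q\|p)=\frac1K-1+\log K-\sum q\,\chi(t/K),
\]
and the last sum lies in $[0,1/K]$. For $K\le1$ we have
\[
-1-\log(t/K)\le\psi(t/K)\le\psi(t)\le t-1-\log t .
\]
Averaging over $q$ shows that the difference lies in $[-1+\log K,\,0]$.

Take $q_1q_2$ as the benchmark. Since $0<e^S\le1$, any product $p\succeq q_1q_2$ has $R_K[p|q]\le R_K[q_1q_2|q]+\kappa$. Hence
\[
\Delta[p]=D(q\|p)-D(q\|q_1q_2)\le\eta .
\]

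\subsection{The correlations}

Let $q=q_1q_2$ and fix the marginals of $p$. Since $R_K\to\infty$ when any entry of $p$ tends to zero, the maximum of $S_{K,\kappa}$ is attained at a positive distribution. Let $p$ be any maximizer. The Lagrange conditions are
\begin{equation}
H(t_{xy})=a(x)+b(y),\qquad H(t)=\min\Big(0,\frac1K-\frac1t\Big)+\lambda\log t, \label{lagrange}
\end{equation}
where $\lambda=\kappa e^{S[p|q]}>0$. Our estimates will not depend on $\lambda$.

Take two states $z=(x,y)$ and $z'=(x',y')$, with ratios $t=t_{xy}$ and $t'=t_{x'y'}$. Let $u=t_{xy'}$ and $u'=t_{x'y}$ be the ratios at the other two corners of the rectangle. Because $q$ is a product,
\begin{equation}
\frac{p_1(x)p_2(y)}{p(z)}=\sum_{z'}\frac{p(x,y')\,p(x',y)}{p(z)}=\sum_{z'}p(z')\,\frac{uu'}{tt'} . \label{rect}
\end{equation}
The function $H$ is strictly increasing, and is concave as a function of $\log t$. Together with (\ref{lagrange}) this gives
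\[
2H(\sqrt{uu'})\ge H(u)+H(u')=H(t)+H(t').
\]
If $t,t'\ge K$, the right side equals $2H(\sqrt{tt'})$. If $t,t'<K$, it is at least $2H(2tt'/(t+t'))$, because the harmonic mean is below $K$ and does not exceed the geometric mean. Therefore
\begin{equation}
\frac{uu'}{tt'}\ge\begin{cases}1,&t,t'\ge K,\\[2pt] k(z,z')=4tt'/(t+t')^2,&t,t'<K.\end{cases} \label{corner}
\end{equation}
We shall simply drop the mixed terms from (\ref{rect}).

Let $L=\{t<K\}$ and $\pi=p(L)$, so that $\pi\le K$. If $\pi=0$, then (\ref{rect}) and (\ref{corner}) give $I[p]=0$. Otherwise let $\nu=p(\cdot|L)$. The ratio (\ref{rect}) is at least $1-\pi$ for $z\notin L$, and at least $\pi\sum_{z'}\nu(z')k(z,z')$ for $z\in L$. By Jensen's inequality and $\log(1/k)\le1/k-1$,
\[
I[p]\le h(\pi)+\pi\sum_{z,z'}\nu(z)\nu(z')\Big(\frac1{k(z,z')}-1\Big)
=h(\pi)+\frac\pi2\big(\langle t\rangle_\nu\langle1/t\rangle_\nu-1\big).
\]
Now $\langle t\rangle_\nu\le K$ and $\langle1/t\rangle_\nu=q(L)/\pi\le1/\pi$, so
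\[
I[p]\le h(\pi)+(K-\pi)/2 .
\]
The maximum of $h(\pi)-\pi/2$ is $\log(1+e^{-1/2})$, which proves (\ref{eps1}). The same function increases on $[0,1/3]$, which proves (\ref{eps2}).

\subsection{Large thresholds}

For $K\ge1$ we use a finer partition. Its cells are the complement of $L$ and the sets
\[
L_j=\{z\in L:\ e^{j-1}<t\le e^j\},\qquad j\le\lceil\log K\rceil .
\]
For two states in the same $L_j$ we have $k\ge4e/(1+e)^2>e^{-1/4}$. Keeping in (\ref{rect}) only those $z'$ in the same cell as $z$, we find that $I[p]$ is at most $1/4$ plus the Shannon entropy of this partition under $p$.

Give weight $e^j$ to each $L_j$ with $j\le0$, and weight $1$ to every other cell. The total weight is less than $4+\log K$. Since $p(t\le e^{-i})\le e^{-i}$, Gibbs' inequality bounds the entropy of the partition by
\[
\log(4+\log K)+\sum_{j<0}|j|\,p(L_j)\le\log(4+\log K)+\sum_{i\ge1}e^{-i}.
\]
As $1/4+1/(e-1)<1$, this proves (\ref{eps3}) and completes the proof of Theorem \ref{upper}.

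\section{How small can the violations be made?}

The double logarithm in Theorem \ref{upper} might appear to be a peculiarity of (\ref{new}). In fact it cannot be avoided.

\begin{theorem}\label{lower}
Suppose a ranking satisfies Axioms M, 3($\varepsilon$) and 3-alt($\eta$), with $\varepsilon$ and $\eta$ finite. Then
\begin{equation}
\varepsilon\ge\tfrac14\big(\eta+\tfrac56\big)e^{-\eta}, \label{lb1}
\end{equation}
and, if $0<\eta<1$,
\begin{equation}
\varepsilon\ge\log\log(1/\eta)-13 . \label{lb2}
\end{equation}
\end{theorem}

By (\ref{lb1}), $\varepsilon=\eta=1/5$ is impossible. The two bounds also show that if either axiom holds exactly, the other holds with no finite tolerance.

Let $\varepsilon^*(\eta)$ be the infimum of the $\varepsilon$ for which some ranking satisfies all three axioms. Theorems \ref{upper} and \ref{lower} give
\begin{align}
\log\log\frac1\eta-13&\le\varepsilon^*(\eta)\le\log\log\frac1\eta+3&&\text{for }0<\eta\le1/e, \label{small}\\
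\tfrac14\,\eta e^{-\eta}&\le\varepsilon^*(\eta)\le e\,\eta e^{-\eta}&&\text{for }\eta\ge2.1. \label{large}
\end{align}
For the upper bound in (\ref{small}), take $K=2/\eta$ and $\kappa=\eta/2$. For the one in (\ref{large}), take $K=e^{1-\eta+\kappa}$, use $h(K)\le K(1-\log K)$, and let $\kappa\to0$.

Since a ranking need not be continuous, we cannot prove Theorem \ref{lower} by a variational argument. Instead we apply one axiom many times, with stochastic maps in between. By transitivity this produces a preference that the other axiom forbids.

\subsection{A nearly diagonal prior}\label{diag}

We begin with a test problem for Axiom 3-alt($\eta$). Fix $0<s<e^{-\eta}/4$. Let $x\in\{0,1,2\}$ and $y\in\{0,1\}$, and for small $\gamma,\delta>0$ put
\[
q^\delta(y,y)=\frac{1-\gamma-\delta}2,\qquad q^\delta(1-y,y)=\frac\delta2,\qquad q^\delta(2,y)=\frac\gamma2 .
\]
The marginals do not depend on $\delta$. Let $O=\{(0,1),(1,0)\}$. For any product $p$,
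\begin{align*}
\Delta[p]&\ge D(q_1\|p_1)+(1-\gamma)D(q_2\|p_2)\\
&\ge-h(\gamma)-(1-\gamma)\log\Big(4\sqrt{p_1(0)p_1(1)p_2(0)p_2(1)}\Big)\\
&\ge-h(\gamma)-(1-\gamma)\log\big(2p(O)\big).
\end{align*}
We can therefore fix $\gamma<1/2$ so small that
\begin{equation}
\Delta[p]\le\eta\quad\text{implies}\quad p(O)>2s. \label{offdiag}
\end{equation}
Let $A_\delta=(p^*|q^\delta)$, where $p^*$ is a benchmark for this problem. Let $r$ be the product with marginals $(s,s,1-2s)$ and $(\frac12,\frac12)$. Since $r(O)=s$, its drift exceeds $\eta$. Thus
\begin{equation}
(r|q^\delta)\succeq A_\delta\quad\text{is false for every }\delta. \label{forbid}
\end{equation}

\subsection{Proof of the first bound}

Define
\[
J(s)=s\log\frac1{4s}-(1-s)\log(1-s).
\]
By concavity the last term, with its sign, is at least $3s\log(4/3)>5s/6$ for $0<s\le1/4$. So it is enough to prove $\varepsilon\ge J(e^{-\eta}/4)$. Suppose this fails. Fix $s<e^{-\eta}/4$ with $J(s)>\varepsilon$, and set up the problem of Section \ref{diag}. We shall contradict (\ref{forbid}) by repeatedly removing correlations. (The use of decorrelation to obtain transitions that stochastic maps alone cannot produce is familiar from small-scale thermodynamics \cite{LMP}.)

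Call $g\in(0,1-2s]$ \emph{attainable} if, for every $d>0$ and all sufficiently small $\delta$, there is a pair $(p|q)\succeq A_\delta$ on three states $E,F,G$ with
\begin{equation}
p(E)=s,\qquad q(E)=\delta,\qquad q(F)\le d,\qquad p(G)\le g. \label{attain}
\end{equation}

\medskip\noindent\emph{Step 1: $1-2s$ is attainable.} In $A_\delta$, send a fraction $\alpha$ of $O$ to $E$ and the rest of $O$ to $F$. Send a fraction $(1-\alpha)\delta/(1-\delta)$ of the complement of $O$ to $E$ and the rest to $G$. Then $q(E)=\delta$, $q(F)\le\delta$, and $p(G)<1-2s$ by (\ref{offdiag}). For small $\delta$, $p(E)$ is below $s$ at $\alpha=0$ and above $s$ at $\alpha=1$. Some $\alpha\in(0,1)$ therefore gives $p(E)=s$, and Axiom M applies.

\medskip\noindent\emph{Step 2: what an attainable value yields.} Let $g$ be attainable. Let $(P^\delta|Q^\delta)$ be pairs on a fixed space, with a fixed event $E'$ on which $P^\delta/Q^\delta$ is constant, $P^\delta(E')=s$ and $Q^\delta(E')=\delta$. Suppose that outside $E'$ they converge, as $\delta\to0$, to limits with $P^0>gQ^0>0$ at every state. We claim that
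\[
(P^\delta|Q^\delta)\succeq A_\delta\quad\text{for all small }\delta .
\]

It suffices to obtain this pair from (\ref{attain}) by a stochastic map. Let $\bar P,\bar Q$ be the conditionals of $P^\delta,Q^\delta$ outside $E'$. Put $\sigma=p(G)/(1-s)$ and $\tau=q(F)/(1-\delta)$. Send $E$ to the common conditional distribution on $E'$, and send $G$ and $F$ to
\[
w_G=\bar Q-\frac{\tau}{1-\sigma-\tau}(\bar P-\bar Q),\qquad
w_F=\bar Q+\frac{1-\tau}{1-\sigma-\tau}(\bar P-\bar Q).
\]
These vectors sum to one, and they satisfy $\sigma w_G+(1-\sigma)w_F=\bar P$ and $(1-\tau)w_G+\tau w_F=\bar Q$. It remains to check positivity. As $d,\delta\to0$ we have, uniformly in $\sigma\le g/(1-s)<1$,
\[
w_G\to Q^0>0,\qquad w_F\to\frac{P^0/(1-s)-\sigma Q^0}{1-\sigma}\ge P^0-gQ^0>0 .
\]
Choosing $d$ small proves the claim.

\medskip\noindent\emph{Step 3: $s$ is attainable.} Let $g_0$ be the infimum of the attainable values, and suppose that $g_0\ge s$. Put $f=1-s-g_0$. Consider a distribution on $\{E,F,G\}\times\{0,1\}$, possibly with zeros, whose marginals are
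\begin{equation}
(s,f,g_0)\quad\text{and}\quad(s+g_0,f). \label{limmarg}
\end{equation}
If it gives the cell $(G,0)$ the full mass $g_0$, then merging the rows $E$ and $F$ shows that its mutual information is at least
\[
s\log s-(s+g_0)\log(s+g_0)-(1-g_0)\log(1-g_0).
\]
This is concave in $g_0$ and equals $J(s)$ at both ends of $[s,1-2s]$, so it exceeds $\varepsilon$. By compactness and the continuity of $I$, there is thus a $c\in(0,g_0)$ with the following property: every distribution with $I\le\varepsilon$ and marginals sufficiently near (\ref{limmarg}) gives $(G,0)$ a mass of at most $g_0-c$.

Take $g$ slightly above $g_0$, and $d$ small. Let $Q$ be the product of $Q_1=(\delta,d,1-\delta-d)$ and $Q_2=(1-d,d)$. Put $P(E,y)=sQ_2(y)$, and on the other two rows put
\[
P=\frac{g}{1-\delta}\,Q+(1-s-g)\,\mathbf 1_{(F,1)} .
\]
Step 2, used with an attainable value below $g$, gives $(P|Q)\succeq A_\delta$ for small $\delta$. By Axiom 3($\varepsilon$) and (\ref{improve}), there is a $P'$ with the same marginals as $P$ such that $I[P']\le\varepsilon$ and $(P'|Q)\succeq A_\delta$. These marginals approach (\ref{limmarg}) as $g-g_0$, $d$ and $\delta$ tend to zero. So when these three numbers are small, $P'(G,0)\le g_0-c$.

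Now merge the row $E$ into a state $E$, rename the cell $(G,0)$ as $G$, and merge the remaining three cells into $F$. The prior probability of $F$ is at most $2d$, and $d$ can be arbitrarily small. Hence $g_0-c$ is attainable, which contradicts the definition of $g_0$. So $g_0<s$, and $s$ is attainable.

\medskip
Finally apply Step 2 to $(r|q^\delta)$, with $E'=O$ and $g=s$. Its hypotheses hold because $s/2>s(1-\gamma)/2$ and $(1-2s)/2>s\gamma/2$. The conclusion contradicts (\ref{forbid}), and (\ref{lb1}) is proved.

\subsection{Ascending the dual entropy}

For the second bound the two axioms exchange roles. We show that Axioms M and 3-alt($\eta$), with $\eta>0$, force the ranking to accept small steps in any direction along which $\tilde S$ increases, up to an error of order $\sqrt\eta$. Both axioms are assumed in the next two lemmas.

\begin{lemma}\label{step}
Let $(p|q)$ be a pair, and let $v$ satisfy $\sum v=0$ and $\max(v/p)^2<\sum qv/p$. Then there is a $p'$ with $(p'|q)\succeq(p|q)$ and $\|p'-p-v\|\le2\sqrt\eta$.
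\end{lemma}

\noindent\emph{Proof.} Let $c=(\sum qv/p)^{1/2}$ and $\phi=v/(cp)$. Then $|\phi|<1$, $\sum p\phi=0$ and $\sum q\phi=c$. So $p_\pm=p(1\pm\phi)$ are positive distributions whose average is $p$.

We represent $p$ as a product by means of a random table, in the manner of Wyner's soft covering argument \cite{Wyner}. The first subsystem is an address $x=(\sigma,i)$, with $\sigma=\pm1$ and $1\le i\le N$, and $P_1$ is uniform. The second is a table $y=(z_{\sigma,i})$ of $2N$ states. Under $P_2$ its entries are independent, with $z_{\sigma,i}$ drawn from $p_\sigma$. Let $T(x,y)$ be the entry of $y$ at the address $x$, and define
\[
P=P_1P_2,\qquad Q=P\,\frac{q(T)}{p(T)} .
\]
The map $T$ sends $(P|Q)$ to $(p|q)$, and the stochastic map $z\mapsto P(\cdot\,|T=z)$ sends $(p|q)$ to $(P|Q)$. By (\ref{improve}) there is a product $P'$ with $(P'|Q)\succeq(P|Q)$ and $D(Q_1Q_2\|P')\le\eta$. Its image $p'$ under $T$ satisfies $(p'|q)\succeq(p|q)$ by Axiom M.

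It remains to locate $p'$. The marginals of $Q$ are
\[
Q_1(\sigma,i)=\frac{1+\sigma c}{2N},\qquad
\frac{Q_2(y)}{P_2(y)}=\frac1{2N}\sum_{\sigma,i}\frac{q(z_{\sigma,i})}{p(z_{\sigma,i})}.
\]
Under $P_2$ the last ratio has mean $1$ and variance $O(1/N)$, so $\|Q_2-P_2\|\to0$. The image of $Q_1P_2$ under $T$ is $\frac{1+c}2p_++\frac{1-c}2p_-=p+v$. Pinsker's inequality, $\|a-b\|^2\le2D(a\|b)$, now gives
\[
\|p'-p-v\|\le\|P'-Q_1Q_2\|+\|Q_2-P_2\|\le\sqrt{2\eta}+o(1).
\]
Taking $N$ large proves the lemma. \hfill$\square$

\medskip
We next join such steps together. Each step is aimed so as to cancel the error of the previous one, and a final stochastic map removes the last error exactly.

\begin{lemma}\label{path}
Let $\mu=1/m$ for an integer $m\ge20$, and suppose $0<\eta\le\mu^{21}$. Let $a,b,q$ be distributions with all entries at least $\mu$, such that $\sum q(b-a)/b\ge\mu$. Then $(b|q)\succeq(a|q)$.
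\end{lemma}

\noindent\emph{Proof.} Put $u=b-a$, $N=m^4$, $\theta=\mu^7$ and $\rho=2\sqrt\eta\le\mu^{10}/2$. Define
\[
w_i=a+iu/N\quad(0\le i<N),\qquad w_N=b+\theta(b-q).
\]
The sum $\sum qu/(a+tu)$ decreases with $t\in[0,1]$, so $\sum qu/w_i\ge\mu$ for $i<N$.

We show by induction that for each $i\le N$ some $p\succeq a$ lies within $\rho$ of $w_i$. For $i=0$ take $p=a$. Given such a $p$ for $i<N$, let $v=w_{i+1}-p$. Then $v=\mu^4u+\xi$ with $\|\xi\|\le\rho+2\theta\le3\mu^7$. Also $p\ge\mu/2$ and $|1/p-1/w_i|\le\mu^8$. Hence $|v/p|\le3\mu^3$, and
\[
\sum qv/p\ge\mu^5-\mu^{12}-6\mu^6>9\mu^6\ge\max(v/p)^2 .
\]
Lemma \ref{step} supplies the next distribution.

So let $p\succeq a$ with $\|p-w_N\|\le\rho$. From $\mu\le\sum(q-b)u/b\le\|b-q\|/\mu$ we get $\|p-q\|\ge(1+\theta)\mu^2-\rho\ge\mu^2$. Let $A=\{p>q\}$ and
\[
\ell=\frac{\mathbf 1_A-q(A)}{p(A)-q(A)},\qquad\text{so that}\quad \sum q\ell=0,\quad\sum p\ell=1,\quad|\ell|\le\frac2{\mu^2}.
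\]
Define
\[
W(z'|z)=\frac{\mathbf 1_{z'=z}+\theta q(z')+\big(w_N(z')-p(z')\big)\ell(z)}{1+\theta}.
\]
This sums to one over $z'$, and it is nonnegative because $2\rho/\mu^2\le\theta\mu$. It satisfies $Wq=q$ and $Wp=b$. By Axiom M, $b\succeq p\succeq a$. \hfill$\square$

\subsection{Proof of the second bound}

Let $n=\lfloor\frac1{168}\log(1/\eta)\rfloor$. If $n<6$, the right side of (\ref{lb2}) is negative. Otherwise $n\ge\frac1{196}\log(1/\eta)$, and it suffices to prove $\varepsilon>\log n-7$. Suppose that $\varepsilon\le\log n-7$.

For $x,y\in\{1,\dots,n\}$ take
\[
q(x,y)\propto e^{-x-y},\qquad r(x,y)=\frac1{Z\cosh(x-y)},
\]
and constrain the marginals to be $r_1$ and $r_2$. The prior is a product, with entries at least $e^{-2n}$. Each row of $1/\cosh(x-y)$ sums to between $1$ and $4$. Hence $n\le Z\le4n$ and $r/(r_1r_2)\ge ne^{-|x-y|}/16$. Also $\sum r|x-y|\le4\sum_{k\ge1}ke^{-k}<3.7$. Every allowed $p$ with $\|p-r\|\le1/n$ therefore has
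\begin{equation}
I[p]\ge\sum p\log\frac r{r_1r_2}\ge\log\frac n{16}-3.7-\frac12>\log n-7\ge\varepsilon. \label{band}
\end{equation}

Let $p^*$ be a benchmark for this problem, and put $w=p^*-r$. By (\ref{band}), $\|w\|>1/n$. Define
\[
\tau=\frac1{2n\|w\|}<\frac12,\qquad b=r+\tau w,\qquad a=p^*+e^{-5n}(q-p^*).
\]
Then $b$ is allowed, and $I[b]>\varepsilon$ by (\ref{band}). Mixing with the prior is a stochastic map that fixes $q$, so $a\succeq p^*$. We shall have a contradiction once we show that $b\succeq a$.

The ratio $q/r$ is proportional to $e^{-2x}+e^{-2y}$, and the marginals of $w$ vanish. Thus $\sum qw/r=0$. Using this, $b\le1$, and the Cauchy--Schwarz inequality,
\[
\sum q\,\frac{b-p^*}b=\tau(1-\tau)\sum\frac{qw^2}{rb}\ge\frac\tau2e^{-2n}\|w\|^2\ge\frac{e^{-2n}}{4n^2}\ge2e^{-3n}.
\]
Since $b\ge r/2\ge e^{-n}/(8n)\ge e^{-2n}$, replacing $p^*$ by $a$ lowers this sum by at most $e^{-3n}$. Finally $a\ge e^{-7n}$. So Lemma \ref{path} applies with $m=\lceil e^{7n}\rceil\le e^{8n}$, because $\eta\le e^{-168n}\le m^{-21}$. It gives $b\succeq a$, which completes the proof of Theorem \ref{lower}.

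\section{Assorted remarks}

\subsection{On locality}

Suppose the constraints refer to some domain only through its total probability. If the conditional distribution in that domain differs from the prior one, restoring the latter strictly increases $S$ and does not increase $R_K$. So every maximizer of $S_{K,\kappa}$ leaves that conditional distribution unchanged. This is the locality axiom as stated in Section 2 of \cite{Caticha}.

The derivation of (\ref{sumform}) uses a stronger version: once the probabilities of two complementary domains are fixed, the constraints within one must not affect the posterior within the other. We do not claim this for $S_{K,\kappa}$. It does hold for the lexicographic ranking that prefers smaller $R_K$ and breaks ties by larger $S$, since both criteria are sums over states.

This lexicographic ranking satisfies Theorem \ref{upper} with $\kappa=0$. The proofs of Axiom M and of (\ref{eta}) are unchanged. For given marginals it has a unique best distribution $p$, because the minimizers of $R_K$ form a compact convex set and $S$ is strictly concave. A maximizer $p_\kappa$ of $S_{K,\kappa}$ has $R_K[p_\kappa|q]\le R_K[p|q]+\kappa$ and $S[p_\kappa|q]\ge S[p|q]$. Hence $p_\kappa\to p$ as $\kappa\to0$, and the bounds on $I$ pass to the limit.

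\subsection{What is retained of the usual method}

The full independence axiom has two parts \cite{JK26}. The joint posterior should be uncorrelated, and its marginals should agree with those inferred for each subsystem separately. Axiom 3($\varepsilon$) concerns the first part. For $S_{K,\kappa}$ the bound on $I$ holds under arbitrary constraints on the marginals, since a maximizer is also a maximizer among distributions with its own marginals. We make no claim about the second part when the constraints leave the marginals undetermined. The lower bounds do not use it.

For small $K$ the change to the usual method is a mild one. Under any constraints, a maximizer of $S$ that satisfies $p\ge Kq$ also maximizes $S_{K,\kappa}$, because it has $R_K=0$. The new term acts only when the usual method would reduce some probability to less than a fraction $K$ of its prior value.

\subsection{Many subsystems}

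For $k$ subsystems, the proof of (\ref{eta}) bounds the total drift $\sum_jD(q_j\|p_j)$ by the same $\eta$. For a product prior and given marginals, a maximizer of $S_{K,\kappa}$ has $D(p\|p_1\cdots p_k)\le(k-1)\varepsilon$. Indeed, the chain rule gives $k-1$ terms, each at most the mutual information between one subsystem and all the others, and Theorem \ref{upper} applies to each such division. With $K=k^{-2}$ and $\kappa=1$, the total correlation created is $O((\log k)/k)$, and so is the drift per subsystem.

\section{Can a sum over states do as well?}

One would naturally look for a compromise among the mixtures $\beta S+(1-\beta)\tilde S$, or among the power entropies $S_\delta$ of \cite{Caticha}, which interpolate between $S$ and $\tilde S$. All of these have the form (\ref{sumform}), and the search would fail.

\subsection{The obstruction}

\begin{theorem}\label{nosum}
Let $\Phi:(0,\infty)\to\mathbb R$ be concave. There are no finite $\varepsilon$ and $\eta$ for which the ranking by $S_\Phi$ satisfies both Axiom 3($\varepsilon$) and Axiom 3-alt($\eta$).
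\end{theorem}

The behavior of $\Phi$ at infinity determines an axiom that must fail. If its slope is unbounded there, the posterior avoids states of small prior probability at the expense of the marginals. This is the zero-forcing effect known from variational approximation \cite{Minka}. If the slope is bounded, arbitrarily strong correlations appear.

\subsection{Proof}

Let $f=-\Phi$ and $D_f=-S_\Phi$. Adding an affine function to $f$ does not change the ranking. By a \emph{slope} of $f$ at $t$ we mean the slope of any supporting line there.

\medskip\noindent\emph{Slopes unbounded above.} We may assume $f\ge0$ and $f(1)=0$. Then $f(t)/t\to\infty$, $f$ is nondecreasing on $[1,\infty)$, and $f(2t)\ge2f(t)$ for $t\ge1$. Suppose Axiom 3-alt($\eta$) holds, and consider the problem of Section \ref{diag}. By Jensen's inequality and (\ref{offdiag}), for small $\delta$,
\[
D_f[p^*|q^\delta]\ge\delta f(2s/\delta)\ge2\delta f(s/\delta),\qquad\text{while}\quad D_f[r|q^\delta]=\delta f(s/\delta)+O(1).
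\]
Since $\delta f(s/\delta)\to\infty$, this contradicts (\ref{forbid}).

\medskip\noindent\emph{Slopes bounded above.} We may assume that their supremum is $0$. Fix $n\ge2$ and a large $M$. Starting from $t_1=1/n$, make the following choices in turn for $x=1,\dots,n$. Let $2a_x\le0$ be a slope at $t_x$. Let $t_x^+\ge t_x$ be a point where $a_x$ is a slope; if $a_x=0$ take $t_x$ itself, and otherwise such a point exists because the slopes tend to $0$. Put $t_{x+1}=M^2(t_x^+)^2/t_x$.

For $x<y$ we have $2a_x\le a_x+a_y\le a_x$. So $a_x+a_y$ is a slope at some point $t_{xy}=t_{yx}\in[t_x,t_x^+]$, and
\begin{equation}
t_{xy}\le\sqrt{t_xt_y}/M. \label{sep}
\end{equation}
Put $t_{xx}=t_x$. For $0<c\le1$ let $q_1(x)=c/\sqrt{t_x}$ for $x\ge2$, and give the remaining probability to $x=1$. Let $q_2=q_1$, $q=q_1q_2$, and $p(x,y)=t_{xy}\,q(x,y)$.

As $M\to\infty$ we have $q_1(1)\to1$, and by (\ref{sep}) the off-diagonal entries of $p$ are at most $1/M$. The total mass of $p$ thus tends to $1/n+(n-1)c^2$, uniformly in $c$. For large $M$ we can therefore choose $c$ so that $p$ is normalized. Then $c^2\to1/n$, so $p$ tends to the uniform distribution on the diagonal, and $I[p]\to\log n$.

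For any $p'$ with the same marginals as $p$, the supporting lines give
\[
D_f[p'|q]-D_f[p|q]\ge\sum_{x,y}(a_x+a_y)\big(p'(x,y)-p(x,y)\big)=0 .
\]
So $p$ is a most preferred posterior, and Axiom 3($\varepsilon$) would require $\varepsilon\ge\log n$. Since $n$ is arbitrary, Theorem \ref{nosum} follows.

\section{Conclusions and open questions}

The severity of Caticha's incompatibility depends on which rankings are admitted. Among concave sums over states it is as severe as possible, since one of the two errors is always unbounded. Among all monotone rankings of positive distributions on finite spaces, it costs a bounded amount: for two subsystems the best common tolerance lies between a fifth of a nat and one nat. Equations (\ref{small}) and (\ref{large}) give the trade-off at its two ends, up to an additive and a multiplicative constant respectively.

The two ends are quite different. To keep the correlations within a small $\varepsilon$, one must accept a drift of about $\log(1/\varepsilon)$. To keep the drift within a small $\eta$, one need only accept correlations of about $\log\log(1/\eta)$.

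We have not determined the best common tolerance, or the exact form of $\varepsilon^*(\eta)$. Nor do we know whether a bounded compromise survives if joint and separate inferences must also have nearly the same marginals under all separate constraints.

\end{document}
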